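# Instance-optimal active learning for mean estimation over overlapping groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst wants the means of $G$ groups and chooses, one period at a time, which group to sample. We allow the groups to overlap arbitrarily. A sampled individual reveals a value in $[0,1]$ and the list of groups to which they belong. The variances, the group sizes and the overlaps are all unknown. We determine the sample complexity of every finite population up to polylogarithmic factors. A procedure that is reliable on all populations needs $\tilde\Theta(\rho_\infty/\varepsilon^2+G/\varepsilon)$ samples to estimate all the means of a given population to a small accuracy $\varepsilon$. Here $\rho_\infty$ is the largest Cramér–Rao variance among the groups, under the best allocation for that population. With a fixed budget, one policy gives confidence intervals that are optimal in the same sense, for all $p$-norms at once. The policy is efficient in samples, but its running time is exponential in $G$. The proof rests on the localization of electrical flows.

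## 1 Introduction

Surveys, clinical trials and audits report an average outcome for each of many groups. When data can be collected sequentially, the analyst must decide where the next observation is most useful. Aznag, Cummings and Elmachtoub [1] study this decision for a population split into disjoint groups. They measure performance by the $p$-norm of the variances of the mean estimators, and they show that a policy can compete with an oracle that knows the group variances.

The groups for which accuracy is required are seldom disjoint. One person belongs to an age bracket, a region, an occupation and many intersections of these. A sample from one group then carries information about other groups, including groups that do not contain the sampled person, because chains of overlaps reveal relative sizes. The best allocation depends on up to $2^G$ unknown intersections. Even the weights needed to pool two samples depend on unknown group sizes.

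We ask whether a policy can still compete with the oracle, and how many samples it needs before it does. Up to logarithmic factors it always can, and the additional cost is linear in $G$.

### 1.1 Contributions

Throughout, values lie in $[0,1]$ and each sampled individual reveals their memberships. Let $\rho_p/T$ be the smallest $p$-norm of the Cramér–Rao variances that an oracle can reach with $T$ samples.

- **A policy for arbitrary unknown overlaps.** Our policy returns valid confidence intervals whose squared widths have $p$-norm $\tilde O(\rho_p/T+G^{2+1/p}/T^2)$, for every $p\in[1,\infty]$ (Theorem 1). We assume no lower bound on a variance, a group size or an overlap, and no connectivity condition.
- **A matching lower bound at every instance.** Any policy whose intervals are valid on all populations pays both terms on each population, provided $T\ge G$ (Theorem 2).
- **The sample complexity of each population.** For small $\varepsilon$, estimating all means to accuracy $\varepsilon$ costs $\tilde\Theta(\rho_\infty/\varepsilon^2+G/\varepsilon)$ samples (Theorem 3).

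### 1.2 Related work

Active estimation of the means of disjoint groups was studied for $p=\infty$ in [3, 4] and for general $p$ in [1]. Further lower bounds appear in [2]. For disjoint groups, those upper bounds have leading constant one and are sharper than ours. They do not use overlaps, and so can exceed the benchmark of this paper by a factor of order $G$. For a single bounded mean, instance-optimal stopping rules go back to [5].

With a fixed allocation, our sampling model is Vardi's selection bias model [6]. It also underlies multiple-frame surveys [10] and the MBAR estimator [9]. Gill, Vardi and Wellner [7] prove efficiency of the nonparametric maximum likelihood estimator, under a connectivity condition, as the sample grows with the population fixed. Theirs is the closest result to ours. It does not select the allocation, and it does not say how large the sample must be. Recent work treats labeling policies for overlapping subgroups with observed covariates [11], and minimax sampling plans for sources that mix groups [12]. We know of no earlier finite-sample instance-optimal guarantee with unknown overlaps.

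Our main external tool is the localization theorem of Schild, Rao and Srivastava [13]. We also borrow reverse logistic regression [8], canonical paths [14], the random-walk view of pairwise comparisons [15], expander decompositions [16], multiplicative updates for covering problems [17], halving over tasks [18] and offset complexity [19]. The lower bound is a two-instance argument, as in [1].

## 2 Problem formulation

Let $G\ge2$. An *individual* is a pair $x=(A,y)$, where $\emptyset\ne A\subseteq[G]$ lists their groups and $y\in[0,1]$ is their value. An *instance* $\mathcal D$ is a finitely supported distribution on individuals with $Z_g:=\mathcal D(g\in A)>0$ for all $g$. No bound below depends on the size of the support.

Let $\mathcal D_g$ be $\mathcal D$ conditioned on $g\in A$. We write $\mathbb E_g$, $\operatorname{Var}_g$ and $\operatorname{Cov}_g$ for moments under $\mathcal D_g$, and set $\mu_g:=\mathbb E_gy$ and $\sigma_g^2:=\operatorname{Var}_gy$.

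In each period, a *policy* picks a group $g$ based on the history and observes an independent draw $(A,y)\sim\mathcal D_g$. At the end it reports estimates $\hat\mu_g$ and half-widths $w_g$. It is *honest* if $\mathbb P(|\hat\mu_g-\mu_g|\le w_g)\ge0.9$ for every instance and every $g$.

**The benchmark.** For an allocation $n\in(0,\infty)^G$, write $|n|:=\sum_hn_h$ and define

$$V_g(n):=\sup_u\frac{\operatorname{Cov}_g(y,u)^2}{\sum_hn_h\operatorname{Var}_h(u)},\qquad \rho_p:=\inf_{|n|=1}\big\|\{V_g(n)\}_{g\in[G]}\big\|_p. \tag{1}$$

The supremum is over real functions of the individual, with $0/0=0$. Along the perturbation $\mathcal D^s\propto(1+su)\mathcal D$, the numerator is the squared derivative of $\mu_g$ and the denominator is the Fisher information. Thus $V_g(n)$ is the Cramér–Rao bound for $\mu_g$.

The function $V_g$ is nonincreasing and homogeneous of degree $-1$, so the oracle's value at budget $T$ is $\rho_p/T$. We always have $V_g(n)\le\sigma_g^2/n_g$. Equality holds for disjoint groups, in which case $\rho_p/T$ is the benchmark of [1].

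**Example.** Take $d$ independent fair binary attributes, and let the groups be all $G=2^k\binom dk$ ways of fixing $k\le d/2$ of them. By the Hoeffding decomposition, the average of $\operatorname{Var}_h(u)$ over $h$ is at least $(1-k/d)\operatorname{Var}(u)$. Also $\operatorname{Cov}_g(y,u)^2\le2^{k-2}\operatorname{Var}(u)$. Hence $\rho_\infty\le2^{k-1}$. The corresponding constant for separate sample means is $\sum_g\sigma_g^2$, which can be $G/4$.

## 3 Main results and the policy

Write $w^2:=\{w_g^2\}_{g\in[G]}$ and

$$\mathcal R_{p,T}(\mathcal D):=\frac{\rho_p}{T}+\frac{G^{2+1/p}}{T^2}.$$

The letters $c$ and $C$ denote positive universal constants.

**Theorem 1.** *For $T\ge1$ and $\delta\in(0,0.1]$, the policy Flow-Halving$(T,\delta)$ uses at most $T$ samples. On every instance, with probability at least $1-\delta$, it satisfies $|\hat\mu_g-\mu_g|\le w_g$ for all $g$, and*

$$\|w^2\|_p\le C\log^C(GT/\delta)\,\mathcal R_{p,T}(\mathcal D)\qquad\text{for all }p\in[1,\infty].$$

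Taking $\delta=\min(0.1,T^{-2})$ and clipping the estimates to $[0,1]$ bounds the $p$-norm of the true mean squared errors by $\tilde O(\mathcal R_{p,T})$.

**Theorem 2.** *Let $T\ge G$. For every honest policy using at most $T$ samples, every instance $\mathcal D$ and every $p\in[1,\infty]$,*

$$\mathbb E_{\mathcal D}\|w^2\|_p\ge c\,\mathcal R_{p,T}(\mathcal D).$$

Call a policy with a stopping rule *$(\varepsilon,\delta)$-correct* if, on every instance, it stops almost surely and $\mathbb P(\max_g|\hat\mu_g-\mu_g|\le\varepsilon)\ge1-\delta$.

**Theorem 3.** *Let $0<\varepsilon\le1/160$ and $0<\delta\le0.1$, and set $N(\mathcal D):=\rho_\infty/\varepsilon^2+G/\varepsilon$. Every $(\varepsilon,\delta)$-correct policy uses at least $cN(\mathcal D)$ samples in expectation on every instance $\mathcal D$. One such policy uses at most $C\log^C(G/(\varepsilon\delta))\,N(\mathcal D)$ in expectation on every instance.*

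**Conventions.** Let $L:=\lceil\log(4GT/\delta)\rceil$. From now on, $\tilde O$ hides universal constants and powers of $L$. *With high probability* means with probability at least $1-e^{-10L}$, conditionally on the earlier steps. Set

$$m:=\Big\lfloor \frac{T}{C_0GL^{C_0}}\Big\rfloor,\qquad M:=mG.$$

No hidden constant depends on $C_0$. We choose $C_0$ last, so that every allocation and sample below has size at most $T$. If $m=0$, the intervals $[0,1]$ satisfy Theorem 1, so we assume $m\ge1$.

**Flow-Halving$(T,\delta)$.** Start with $U=[G]$. While $U\neq\emptyset$, set $\nu:=\lceil M/|U|\rceil$ and perform the following round on fresh samples.

1. *Center.* Draw $\nu$ samples from each $g\in U$, and let $\bar y_g$ be their mean value.
2. *Search.* Find an allocation $\hat n$ by the procedure of Appendix A.5.
3. *Calibrate.* At the allocation $8\hat n$, estimate pooling weights and certify their errors (Appendix A.3).
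4. *Estimate.* Sample again at $8\hat n$ and compute $\hat\mu_g$ and $w_g$ for $g\in U$ (Appendix A.6).
5. *Retire.* Report the $\lceil|U|/2\rceil$ shortest intervals and remove their groups from $U$.

If the budget would be exceeded, stop and report $[0,1]$ for every group.

## 4 Overview of the analysis

Fix a round. Let $r_g(x):=y-\bar y_g$ for $g\in U$ and $r_g:=0$ otherwise. Define

$$\Psi:=G+\nu^2\inf_{|n|=M}\sum_{g\in U}V_g(n).$$

### 4.1 Variances as energies

A *network* is a finite bipartite graph between groups and individuals, with conductances $c_e>0$. Edge functions carry the inner product $\langle f,f'\rangle:=\sum_ec_ef(e)f'(e)$ and its norm $\|\cdot\|$. A function $u$ on the vertices has gradient $\nabla u(h,x):=u(x)-u(h)$. Let $\Pi$ be the orthogonal projection onto gradients, and let $\operatorname{clip}$ denote truncation to $[-1,1]$.

We will see that $V_g(n)$ is the energy $\|\Pi\beta\|^2$ of an electrical flow. This flow says how the efficient estimator borrows from other groups. It may send much current through a few overlaps whose sizes are poorly known, and this would bias many estimates. The first lemma replaces the electrical flows by flows of comparable energy that overload no edge.

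**Lemma 1 (Rerouting).** *There is $\Lambda=O(L^5)$, $\Lambda\ge1$, with the following property. In a network of total conductance at most $T$, let $\beta_g$, for $g\in U$, be supported on the edges at $g$ and satisfy $|\beta_g|\le1$. Then there are edge functions $\psi_g$ such that:*

1. *$\psi_g-\beta_g$ is orthogonal to all gradients;*
2. *$\|\psi_g\|\le\Lambda(\|\Pi\beta_g\|+1)$;*
3. *$\sum_g|\psi_g(e)|\le\Lambda$ for every edge $e$;*
4. *$\sum_g|\langle\psi_g-\beta_g,\phi\rangle|\le\Lambda\|\phi\|^2$ whenever $\phi=\operatorname{clip}(\nabla u)$ for some $u$.*

### 4.2 Certified pooling weights

A *Poisson sample at $n$* takes an independent Poisson$(n_h)$ number of draws from each group $h$. The pairs (source group, individual) form a Poisson process with intensity $Q(x)\pi(h|x)$, where

$$Q(x):=\sum_hn_h\mathcal D_h(x),\qquad\pi(h|x):=\frac{n_h\mathcal D_h(x)}{Q(x)}.$$

Pooling requires $\pi$, which depends on the unknown $Z_h$. An average error bound would not tell us which groups can be retired, so we need observable bounds for each edge. A *kernel* $\kappa$ assigns to each $x=(A,y)$ a distribution $\kappa(\cdot|x)$ on $A$. We denote its support by $B(x)$.

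**Lemma 2 (Calibration).** *There is a family $\mathcal K$ of kernels, depending only on $G,T,\delta$, with $\log|\mathcal K|=\tilde O(G)$. From two Poisson samples at $n$ one can compute $\kappa\in\mathcal K$ and numbers $\lambda(h,x)\in[0,1]$ such that, with high probability:*

1. *there are $z_1,\dots,z_G>0$ such that, for all $x$ and $h\in B(x)$,*
$$\frac{\pi(h|x)}{\pi(B(x)|x)}=\kappa(h|x)e^{\theta(h,x)},\qquad\theta(h,x):=\log z_h-\log\sum_k\kappa(k|x)z_k,$$
*and $\theta(h,x)^2\le\lambda(h,x)$;*
2. *$\displaystyle\sum_xQ(x)\Big[1-\pi(B(x)|x)+\sum_h\kappa(h|x)\lambda(h,x)\Big]=\tilde O(G)$.*

### 4.3 A benchmark that can be learned

Let $\eta_0:=e^{-20L}$. Take $\kappa\in\mathcal K$, and take $v\in[-G,G]^G$ and $b\in[-1,1]^G$ with coordinates in $\eta_0\mathbb Z$. Define

$$\phi(h,x):=\operatorname{clip}\Big(\sum_k\kappa(k|x)\big(v_k+b_kr_k(x)\big)-v_h\Big). \tag{2}$$

These functions form a class $\Phi$ of clipped gradients with $\log|\Phi|=\tilde O(G)$. For uniform signs $\xi\in\{-1,1\}^G$, set

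$$a_\xi(\phi):=2\nu\sum_{g\in U}\xi_g\mathbb E_g[r_g\,\phi(g,\cdot)],\qquad q_n(\phi):=\sum_hn_h\mathbb E_h[\phi(h,\cdot)^2],$$

$$\Gamma(n):=\mathbb E_\xi\max_{\phi\in\Phi}\{a_\xi(\phi)-q_n(\phi)\}.$$

The random signs merge the $|U|$ variational problems in (1) into one problem with $\tilde O(G)$ parameters. Clipping makes that problem estimable. The next three lemmas show that $\Gamma$ can be made small, that a good allocation can be found, and that it yields short intervals.

**Lemma 3 (Clipped benchmark).** *With high probability over step 1, there is an allocation $n^\circ$ with $|n^\circ|\le12\Lambda M$ and $\Gamma(n^\circ)=\tilde O(\Psi)$.*

**Lemma 4 (Search).** *Step 2 uses $\tilde O(M)$ samples and returns a positive allocation $\hat n$ with $|\hat n|=\tilde O(M)$ and $\hat n_g\ge\nu$ on $U$. With high probability, $\Gamma(\hat n)\le\Gamma(n^\circ)+\tilde O(G)$.*

**Lemma 5 (Estimation).** *Suppose that $\Gamma(\hat n)=\tilde O(\Psi)$ and that the conclusions of Lemma 2 hold at $8\hat n$. With high probability, $|\hat\mu_g-\mu_g|\le w_g$ for all $g\in U$, and at least half of these groups satisfy*

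$$w_g^2=\tilde O\Big(\frac1{|U|}\inf_{|n|=M}\sum_{h\in U}V_h(n)+\frac1{m^2}\Big).$$

Appendix A proves these lemmas and Theorem 1. Appendices B and C prove Theorems 2 and 3.

## 5 Conclusion

For bounded values, the Cramér–Rao benchmark and a term linear in $G$ describe the sample complexity of every population with overlapping groups, up to logarithmic factors. Our power of the logarithm is large, and we have not tried to reduce it. The policy searches exponentially large finite classes. Whether the same guarantee can be reached in polynomial time remains open.

## A Proof of Theorem 1

We use two standard concentration bounds. Let $S$ be a sum of terms bounded by $b$, indexed either by independent variables or by the points of a Poisson process. Let $v$ be the expected sum of their squares. Bernstein's inequality gives, with probability at least $1-2e^{-t}$,

$$|S-\mathbb ES|\le\sqrt{2vt}+2bt. \tag{3}$$

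For terms in $[0,1]$, this implies

$$S\le2\,\mathbb ES+O(t),\qquad\mathbb ES\le2S+O(t). \tag{4}$$

By the usual exponential supermartingales, (4) also holds for adapted sequences, at all times simultaneously, with $\mathbb ES$ replaced by the sum of the conditional means.

### A.1 Properties of networks

For a matrix $P$, let $|P|$ be its entrywise absolute value. We use the following published result.

**Localization theorem [13].** *In any graph on $N\ge2$ vertices with positive conductances, the orthogonal projection $\Pi$ onto gradients satisfies $\big\||\Pi|\big\|=O(\log^2N)$, as an operator on edge functions with the conductance-weighted norm.*

Our networks may have arbitrarily many individuals, so we need a version that counts only the groups. The *population network at $n$* has conductances $c_{(h,x)}=n_h\mathcal D_h(x)$.

**Lemma 6.** *The following hold.*

1. *If $\beta$ is supported on the edges at $g$ and $|\beta|\le b$, then $\Pi\beta=\nabla u$ for some $u$ with $|u|\le b$.*
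2. *In the population network at $n$, the function $\beta(h,x)=\mathbb 1(h=g)(y-\mu_g)/n_g$ satisfies $\|\Pi\beta\|^2=V_g(n)$.*
3. *There is $\alpha=O(\log^2G)$, $\alpha\ge1$, such that $\big\||\Pi|\big\|\le\alpha$ in every network.*

*Proof.* For part 1, take $u$ minimizing $\|\beta-\nabla u\|$, normalized so that $u(g)=0$. Truncating $u$ to $[-b,b]$ increases $|\beta-\nabla u|$ on no edge.

For part 2, we have $\|\Pi\beta\|^2=\sup_u\langle\beta,\nabla u\rangle^2/\|\nabla u\|^2$ and $\langle\beta,\nabla u\rangle=\operatorname{Cov}_g(y,u)$. Minimizing $\|\nabla u\|^2$ over the values at the group vertices gives $\sum_hn_h\operatorname{Var}_h(u)$.

For part 3, let $c_x:=\sum_hc_{(h,x)}$ and $k_x(h):=c_{(h,x)}/c_x$. The gradients split orthogonally into two subspaces: the functions of $x$ alone, and the functions $(h,x)\mapsto v_h-\sum_jk_x(j)v_j$. The projection $\Pi_0$ onto the first subspace is an average, so it has nonnegative entries.

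Form the graph on $[G]$ with conductances $\sum_xc_xk_x(h)k_x(j)$, and let $\Pi_1$ be its gradient projection. For an antisymmetric function $f$ on its edges, set $(Jf)(h,x):=\sum_jk_x(j)f(h,j)$. A variance is half the mean squared difference of two independent copies, so $J$ maps gradients isometrically onto the second subspace. Therefore $\Pi=\Pi_0+J\Pi_1J^*$. Jensen's inequality gives $\big\||J|\big\|\le\sqrt2$. Hence $\big\||\Pi|\big\|\le1+2\big\||\Pi_1|\big\|$, and the localization theorem applies to $\Pi_1$. □

### A.2 Proof of Lemma 1

View $c_ef(e)$ as a current from the group end of $e$ to the individual end. Two edge functions have the same net outflow at every vertex exactly when their difference is orthogonal to the gradients. We reroute half of the demand at a time.

**One iteration.** Let $S:=\sum_g\sum_ec_e|\beta_g(e)|$ and $f_g:=\Pi\beta_g$. The current of $f_g$ is acyclic. It therefore decomposes into paths $\gamma$, with masses $m_\gamma>0$, that run from its sources to its sinks and follow its direction.

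The endpoints of $\gamma$ lie in the star formed by the edges at $g$. Let $\gamma'$ be the path of at most two edges that joins them within this star. A current on a tree is determined by its net outflows, so the paths $\gamma'$ add up to the current of $\beta_g$. They do not cancel, because no leaf is both a source and a sink.

Define the load $t_e:=\sum_g|f_g(e)|$, so that $c_et_e=\sum_{\gamma\ni e}m_\gamma$. Let $t(\gamma):=\sum_{e\in\gamma}t_e$. Summing over the paths of all groups,

$$\sum_\gamma m_\gamma t(\gamma)=\|t\|^2\le\alpha^2\Big\|\sum_g|\beta_g|\Big\|^2\le\alpha^2S.$$

The first inequality uses $t\le|\Pi|\sum_g|\beta_g|$ and Lemma 6. The second holds because the stars share no edge and $|\beta_g|\le1$.

*Keep* the paths with $t(\gamma)\le4\alpha^2$. The others have total mass at most $S/4$. Their star paths $\gamma'$ define new functions $\beta_g'$ with

$$|\beta_g'|\le|\beta_g|,\qquad\sum_g\sum_ec_e|\beta'_g(e)|\le S/2,\qquad\|\Pi\beta'_g\|\le\|\Pi\beta_g\|.$$

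For the last inequality, note that the discarded paths form a current with the same net outflows as $\beta'_g$, and that this current is dominated edge by edge by that of $f_g$.

**Iterating.** Repeat with $\beta'_g$. After $I=O(L)$ iterations we have $S\le1$, so each remaining function has norm at most one. Let $\psi_g$ be this remaining function plus the edge functions of all the kept paths of $g$.

Part 1 holds because we only replaced paths $\gamma'$ by paths $\gamma$ with the same endpoints. For part 2, each iteration contributes norm at most $\|\Pi\beta_g\|$. For part 3, every edge on a kept path has $t_e\le4\alpha^2$, so $\sum_g|\psi_g|\le4\alpha^2I+1$.

For part 4, let $\phi(\gamma)$ be the signed sum of $\phi$ along $\gamma$. Then $\langle\psi_g-\beta_g,\phi\rangle$ is the sum of $m_\gamma(\phi(\gamma)-\phi(\gamma'))$ over the kept paths of $g$. If no edge of $\gamma$ or $\gamma'$ is clipped, the difference vanishes. Otherwise one of these edges has $|\phi(e)|=1$. In both cases,

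$$|\phi(\gamma)-\phi(\gamma')|\le\Big(\sum_{e\in\gamma}|\phi(e)|+\sum_{e\in\gamma'}|\phi(e)|\Big)^2\le8\alpha^2\sum_{e\in\gamma}\frac{\phi(e)^2}{t_e}+4\sum_{e\in\gamma'}\phi(e)^2,$$

where the second step is Cauchy–Schwarz with $t(\gamma)\le4\alpha^2$. Multiplying by $m_\gamma$ and summing gives at most $(8\alpha^2+4)\|\phi\|^2$ per iteration. Thus $\Lambda=O(\alpha^2I)=O(L^5)$ suffices. □

### A.3 Proof of Lemma 2

We first estimate the weights with a small average error. We then certify their ratios on a second sample. We will repeatedly use

$$a\le2b+2(\sqrt a-\sqrt b)^2\qquad(a,b\ge0). \tag{5}$$

**Step 1: a pilot estimate.** For $\omega\in(0,\infty)^G$, let $\pi_\omega(h|x)\propto\omega_h\mathbb 1(h\in A)$. Then $\pi=\pi_{\omega^*}$ with $\omega^*_h=n_h/Z_h$.

There is a set $\Omega$ with $\log|\Omega|=O(GL)$ that approximates every $\pi_\omega(\cdot|x)$ within $\eta_0$ in $\ell_1$, uniformly in $x$. To build it, sort the numbers $\log\omega_h$, cap the consecutive gaps at $\log(8G/\eta_0)$, and round the gaps to multiples of $\eta_0/(8G)$. The members of $A$ separated from its heaviest member by a capped gap have total probability at most $\eta_0/8$, both before and after capping. Capping preserves the ratios among the other members, and rounding changes any ratio by a factor of at most $e^{\eta_0/8}$.

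Let $\hat\omega\in\Omega$ maximize the likelihood of the source groups in the first sample, and write $\hat\pi:=\pi_{\hat\omega}$. Define

$$\mathsf H(\pi',\pi''):=\sum_xQ(x)\sum_h\Big(\sqrt{\pi'(h|x)}-\sqrt{\pi''(h|x)}\Big)^2.$$

Let $\omega'\in\Omega$ approximate $\omega^*$. Except with probability $T\eta_0$, the sample can be coupled with one whose source groups follow $\pi_{\omega'}$. Under that law, the square root of the likelihood ratio of $\omega$ to $\omega'$ has mean $\exp(-\mathsf H(\pi_\omega,\pi_{\omega'})/2)$. Markov's inequality, a union bound over $\Omega$ and $\mathsf H(\pi_{\omega'},\pi)\le1$ give, with high probability,

$$\mathsf H(\hat\pi,\pi)=O(GL). \tag{6}$$

**Step 2: a comparison graph.** Set $z_h:=\omega_h^*/\hat\omega_h$. For each point $(h,x)$ of the second sample, draw $k\sim\hat\pi(\cdot|x)$, and record an arc $k\to h$ if $k\ne h$. The arc counts are independent Poisson variables with means

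$$\tau_{kh}:=\sum_xQ(x)\hat\pi(k|x)\pi(h|x).$$

The ratio $\tau_{kh}/z_h$ is symmetric in $k$ and $h$. Hence, given the undirected multigraph, each edge $\{k,h\}$ points to $h$ independently with probability $z_h/(z_h+z_k)$.

Let $\Delta_{kh}:=|z_h-z_k|/(z_h+z_k)$. We have

$$\sum_{k,h}\tau_{kh}\Delta_{kh}^2\le2\sum_{k,h}\big(\sqrt{\tau_{kh}}-\sqrt{\tau_{hk}}\big)^2\le4\,\mathsf H(\hat\pi,\pi).$$

The second step uses the joint convexity of the squared Hellinger distance and its subadditivity for products. By (4) and (6), with high probability $\sum_e\Delta_e^2=O(GL)$, where $e$ ranges over the edges of the multigraph.

Without looking at the orientations, partition the edges into $O(L)$ layers. Each layer is a union of vertex-disjoint *pieces* in which every cut has at least $c/L$ times as many edges as the volume of its smaller side. Here volume means the sum of degrees within the piece.

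To construct a layer, repeatedly split along any cut that violates this condition. Charge the removed edges to the edge endpoints on the smaller side. Each endpoint is charged $O(L)$ times, so for small $c$ at most half of the edges are removed. The removed edges are passed to the next layer.

**Step 3: certifying one piece.** Fix a piece. Let $d_v\ge1$ be the degree of $v$ in it, and let $b_v$ be the absolute difference between the in-degree and out-degree of $v$.

For $s>0$, put $F_v:=\min(z_v/s,2)$ and $\chi_v:=F_v\mathbb 1(z_v<2s)$. For an edge $e=\{v,k\}$, let $I_e$ indicate that it points to $v$. Then

$$\mathbb E[I_e(F_k-F_v)]\le\chi_v\frac{z_k-z_v}{z_k+z_v}=\chi_v\,\mathbb E[1-2I_e].$$

Indeed, if $z_v<2s$ then $F_k-F_v\le(z_k-z_v)/s$, and otherwise $F_k-F_v\le0$. By Hoeffding's inequality, with high probability,

$$\sum_{k\to v}(F_k-F_v)\le2b_v+C\sqrt{d_vL},\qquad b_v\le\sum_{e\ni v}\Delta_e+C\sqrt{d_vL}, \tag{7}$$

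simultaneously for all pieces, all vertices $v$, and all $s$ of the form $\sqrt{z_hz_k}$.

Add artificial arcs, $b_v$ of them at each $v$, so that the in-degree and out-degree of $v$ both equal an integer $D_v\in[d_v/2,d_v]$. Let $K$ be the random walk that follows a uniformly chosen incoming arc backwards. Its stationary distribution is proportional to $D$. By (7),

$$(KF)_v-F_v\le\iota_v:=\frac{4b_v+C\sqrt{d_vL}}{D_v}.$$

Both $K$ and $\iota$ are observable.

Let $S_t:=e^{t(K-\mathrm{Id})}$. The Dirichlet form of $K$ in $\ell^2(D)$ is $\frac12\sum_{k\to v}(f_k-f_v)^2$. By Cheeger's inequality for the piece, this is at least $cL^{-2}\min_a\sum_vD_v(f_v-a)^2$. Variances therefore decay under $S_t$ at rate at least $cL^{-2}$. So for some $t_0=O(L^3)$, the function $S_{t_0}F$ is everywhere within $e^{-L}$ of the stationary mean $\bar F$. Since $S_{t_0}F-F=\int_0^{t_0}S_t(KF-F)\,dt$,

$$F_v\ge\bar F-e^{-L}-\int_0^{t_0}(S_t\iota)_v\,dt.$$

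Reversing all arcs and replacing $z$ by $1/z$ gives the analogous inequality for $F'_v:=\min(s/z_v,2)$, with the same stationary distribution. Let $\zeta_v$ be the larger of the two observable quantities subtracted from the stationary means.

We have $F+F'\ge2$ pointwise. For vertices $h,k$ of the piece with $z_h\le z_k$, take $s=\sqrt{z_hz_k}$ to obtain

$$2\sqrt{z_h/z_k}=F_h+F'_k\ge2-\zeta_h-\zeta_k.$$

Consequently,

$$\zeta_h+\zeta_k\le1\quad\Longrightarrow\quad|\log(z_h/z_k)|\le2(\zeta_h+\zeta_k). \tag{8}$$

Since $S_t$ contracts $\ell^2(D)$, the second bound in (7) and Cauchy–Schwarz give

$$\sum_{\text{pieces}}\sum_vd_v\zeta_v^2=O(t_0^2)\sum_{\text{pieces}}\sum_v\Big(L+\sum_{e\ni v}\Delta_e^2\Big)=\tilde O(G). \tag{9}$$

**Step 4: the kernel.** Round each $\zeta_v$ up to a power of two and cap it at one. Set $\ell(h,h):=0$. For $h\ne k$, let $\ell(h,k)$ be the minimum of $1$ and the numbers $16(\zeta_h+\zeta_k)^2$ over the pieces that contain both. By (8),

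$$\ell(h,k)<1\quad\Longrightarrow\quad|\log(z_h/z_k)|\le\tfrac12\sqrt{\ell(h,k)}.$$

The function $\ell$ is specified by $O(L)$ partitions of $[G]$ and the rounded values, so it lies in a fixed family of size $e^{O(GL^2)}$. Apply (4) with a union bound over this family, and use (9). With high probability, $\sum_{k,h}\tau_{kh}\ell(k,h)=\tilde O(G)$.

Let $k(x)\in A$ minimize $\sum_h\hat\pi(h|x)\ell(k,h)$, with ties broken by index, and call the minimum $s(x)$. This minimum is at most the average over $k\sim\hat\pi(\cdot|x)$. Hence (5) and (6) give $\sum_xQ(x)s(x)=\tilde O(G)$. Define

$$B(x):=\{h\in A:\ell(k(x),h)<1\},\qquad\lambda(h,x):=\min\{1,\ \ell(k(x),h)+2s(x)\},$$

and let $\kappa(\cdot|x)$ be $\hat\pi(\cdot|x)$ conditioned on $B(x)$. The kernel is determined by $(\hat\omega,\ell)$, and this defines $\mathcal K$.

Conditioning removes the largest values of $\ell$, so $\sum_h\kappa(h|x)\ell(k(x),h)\le s(x)$. Therefore $\sum_h\kappa(h|x)\lambda(h,x)\le3s(x)$. Also $1-\hat\pi(B(x)|x)\le s(x)$. Together with (5) and (6), these bounds prove part 2.

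The identity in part 1 follows from $\pi(h|x)\propto\hat\pi(h|x)z_h$. For the bound, let $\vartheta_h:=\log(z_h/z_{k(x)})$, so that $|\vartheta_h|\le\frac12\sqrt{\ell(k(x),h)}\le\frac12$ on $B(x)$. Then

$$\Big|\log\sum_h\kappa(h|x)e^{\vartheta_h}\Big|\le\min\Big\{\tfrac12,\ 2\sum_h\kappa(h|x)|\vartheta_h|\Big\}\le\min\big\{\tfrac12,\sqrt{s(x)}\big\}.$$

Since $\theta(h,x)$ is $\vartheta_h$ minus this logarithm, $\theta(h,x)^2\le\lambda(h,x)$. □

### A.4 Proof of Lemma 3

By Hoeffding's inequality, with high probability $\nu(\bar y_g-\mu_g)^2=O(L)$ for all $g\in U$. Choose $n^*$ with $|n^*|=M$ and $\nu^2\sum_{g\in U}V_g(n^*)\le\Psi$. Let $n:=n^*+\nu\mathbb 1_U$, so that $|n|\le3M$.

In the population network at $n$, set $\beta_g(h,x):=\mathbb 1(h=g)\,\nu r_g(x)/n_g$, which is bounded by one. Write $r_g=(y-\mu_g)+(\mu_g-\bar y_g)$. By Lemma 6,

$$\|\Pi\beta_g\|^2\le2\nu^2V_g(n)+\frac{2\nu^2(\mu_g-\bar y_g)^2}{n_g}\le2\nu^2V_g(n^*)+O(L).$$

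Take $\psi_g$ from Lemma 1. Every $\phi\in\Phi$ is a clipped gradient with $\|\phi\|^2=q_n(\phi)$, so

$$a_\xi(\phi)=2\sum_g\xi_g\langle\beta_g,\phi\rangle\le2\Big\langle\sum_g\xi_g\psi_g,\phi\Big\rangle+2\Lambda\|\phi\|^2\le\Big\|\sum_g\xi_g\psi_g\Big\|^2+(2\Lambda+1)q_n(\phi),$$

where the first inequality is part 4 of Lemma 1. Let $n^\circ:=(2\Lambda+1)n$. Averaging over $\xi$ gives $\Gamma(n^\circ)\le\sum_g\|\psi_g\|^2$, which is $\tilde O(\Psi)$ by part 2 of Lemma 1. □

### A.5 Proof of Lemma 4

The search only increases the allocation, so it can reuse its samples.

**Empirical objectives.** Draw $\nu$ new samples from each $g\in U$, and let $\hat a_\xi(\phi)$ be the empirical version of $a_\xi(\phi)$. Separately, give each group a sequence of independent draws, revealed only when needed. Let $\hat q_n(\phi)$ be the sum of $\phi(h,x)^2$ over the first $\lceil n_h\rceil$ draws of each group $h$.

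Apply (3) and (4) with a union bound over $\phi$, $\xi$ and the integer vectors in $[1,T]^G$. For some $D=\tilde O(G)$, with high probability,

$$|\hat a_\xi(\phi)-a_\xi(\phi)|\le q_{\nu\mathbb 1_U}(\phi)+D,\qquad\tfrac12q_n(\phi)-D\le\hat q_n(\phi)\le4q_n(\phi)+D \tag{10}$$

for all $\phi$, $\xi$ and $n\in[1,T]^G$.

**The procedure.** Let $\eta:=1/(C_1L)$ and $\Lambda':=28C_2\Lambda L^2$, where the constants $C_1,C_2\ge1$ are fixed below. Start from $n^0:=m\mathbb 1+\nu\mathbb 1_U$, so that $M\le|n^0|\le3M$. At step $k=0,1,\dots$:

1. For each $\xi$, let $\phi_{k,\xi}$ maximize $\hat a_\xi-\Lambda'\hat q_{n^k}$ over $\Phi$. Let $\hat\Gamma_k$ be the average of the maxima.
2. Set $s_k(h,x):=\mathbb E_\xi\,\phi_{k,\xi}(h,x)^2\in[0,1]$.
3. Draw one fresh $x_{k,h}\sim\mathcal D_h$ for each $h$, and set $n_h^{k+1}:=n_h^k\big(1+\eta\,s_k(h,x_{k,h})\big)$.

Stop at the first $K$ such that $|n^K|>2|n^0|$ or $K\ge\Lambda'm$. Return $\hat n:=5\Lambda'n^k$ for the $k<K$ with the smallest $\hat\Gamma_k$. The sample count and $|\hat n|$ are both $\tilde O(M)$.

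**Analysis.** By (10) and $n^k\ge\nu\mathbb 1_U$, we have $\Gamma(5\Lambda'n^k)\le\hat\Gamma_k+2\Lambda'D$. It suffices to show that some $k<K$ has $\hat\Gamma_k\le\Gamma(n^\circ)+2\Lambda'D+G$.

Suppose not, and write $\bar s_k(h):=\mathbb E_hs_k(h,\cdot)$. By (10) and the definition of $\Gamma(n^\circ)$,

$$\hat\Gamma_k\le\Gamma(n^\circ)+(n^\circ+\nu\mathbb 1_U)\cdot\bar s_k-\tfrac12\Lambda'\,n^k\cdot\bar s_k+2\Lambda'D.$$

Hence, for every $k<K$,

$$\tfrac12\Lambda'\,n^k\cdot\bar s_k+G\le(n^\circ+\nu\mathbb 1_U)\cdot\bar s_k. \tag{11}$$

Since $n_h^K/n_h^0\le12G$, the update rule gives $\sum_{k<K}s_k(h,x_{k,h})\le2\log(12G)/\eta$. By the adapted form of (4), with high probability $\sum_{k<K}\bar s_k(h)\le C_2L^2$ for all $h$, where $C_2$ depends only on $C_1$. Sum (11) over $k$ and use $|n^\circ+\nu\mathbb 1_U|\le14\Lambda M$. This yields

$$K\le\tfrac12\Lambda'm,\qquad\sum_{k<K}n^k\cdot\bar s_k\le M.$$

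The variables $X_k:=\sum_hn_h^ks_k(h,x_{k,h})/|n^k|$ lie in $[0,1]$, and their conditional means sum to at most one. By (4) again, with high probability,

$$\log\frac{|n^K|}{|n^0|}\le\eta\sum_{k<K}X_k\le\eta\cdot O(L)\le\log2$$

for a large enough $C_1$. Neither stopping condition then holds at $K$, which is a contradiction. □

### A.6 Proof of Lemma 5

**The estimator.** Let $n:=8\hat n$. Draw a new Poisson sample $\{(h_t,x_t)\}$ at $n$, listed in random order. Call the point $t$ *shared* if $h_t\in B(x_t)$. Build a network with one individual vertex per point:

- A shared point is joined to each $h\in B(x_t)$ with conductance $\kappa(h|x_t)$. These edges inherit $\theta$ and $\lambda$ from Lemma 2.
- Any other point is joined only to $h_t$, with conductance one and $\theta=\lambda=0$.

Let $\mathcal F$ record the individuals $x_t$, which points are shared, and the source groups of the other points. The network is $\mathcal F$-measurable, and the source groups are independent given $\mathcal F$.

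For $e=(h,t)$, let $N_e:=\mathbb 1(h_t=h)$. By Lemma 2,

$$p_e:=\mathbb E[N_e\mid\mathcal F]=c_e\exp(\theta_e),\qquad\theta_e^2\le\lambda_e\le1.$$

Moreover, $\theta$ is a gradient on this network, since it equals $\log z_h$ minus a function of $t$.

Set $\beta_g(h,t):=\mathbb 1(h=g)\,\nu r_g(x_t)/n_g$, and take $\psi_g$ from Lemma 1, with a fixed rule for the path decompositions. Define

$$\hat\mu_g:=\bar y_g+\frac1\nu\sum_e\big[c_e\beta_g(e)+\psi_g(e)(N_e-c_e)\big],$$

$$W_g:=\sum_ec_e|\psi_g(e)-\beta_g(e)|\lambda_e,\qquad w_g:=\frac{C\sqrt L\,\|\psi_g\|+CL\Lambda+W_g}{\nu}.$$

All these quantities are observable.

**Coverage.** The error splits as

$$\nu(\hat\mu_g-\mu_g)=\Big[\sum_ep_e\beta_g(e)-\nu(\mu_g-\bar y_g)\Big]+\sum_e\psi_g(e)(N_e-p_e)+\big\langle\psi_g-\beta_g,\ \exp(\theta)-1\big\rangle.$$

The first term is a centered Poisson sum of the variables $Y_t:=p_{(g,t)}\beta_g(g,t)$, taken to be zero if the edge is absent. They are bounded by one. Apply part 1 of Lemma 1 to the gradient of the indicator of $t$. This gives

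$$c_{(g,t)}\beta_g(g,t)=\sum_hc_{(h,t)}\psi_g(h,t).$$

The conductances at $t$ sum to one and $p_e\le3c_e$, so $\sum_tY_t^2\le9\|\psi_g\|^2$. By (3), and by (4) applied to the $Y_t^2$, the first term is $O(\sqrt L\|\psi_g\|+L)$ with high probability.

Given $\mathcal F$, the second term is a sum over $t$ of independent centered variables bounded by $2\Lambda$. Their total variance is at most $3\|\psi_g\|^2$. By (3), this term is $O(\sqrt L\|\psi_g\|+L\Lambda)$ with high probability.

Since $\theta$ is a gradient, the third term equals $\langle\psi_g-\beta_g,\exp(\theta)-1-\theta\rangle$. Its absolute value is at most $W_g$, because $|\exp(\theta)-1-\theta|\le\theta^2$ for $|\theta|\le1$. This proves coverage.

**The total bias.** By part 3 of Lemma 1, part 2 of Lemma 2 and (4), with high probability

$$\sum_gW_g\le(\Lambda+1)\sum_ec_e\lambda_e=\tilde O(G). \tag{12}$$

Part 2 of Lemma 2 and (4) also show that only $\tilde O(G)$ points are not shared.

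**The total energy.** Let $\beta_\xi:=\sum_g\xi_g\beta_g$, so that $|\beta_\xi|\le1$ and $\sum_g\|\Pi\beta_g\|^2=\mathbb E_\xi\|\Pi\beta_\xi\|^2$. By Lemma 6, $\Pi\beta_\xi=\nabla u$ with $|u|\le G$. The normal equation at $t$ reads

$$u(t)=\sum_hc_{(h,t)}\big(u(h)+\beta_\xi(h,t)\big).$$

On shared points, $\operatorname{clip}(\nabla u)$ is therefore within $3\eta_0$ of a function of the form (2).

For $|\beta|\le1$, clipping $a$ does not decrease $2\beta a-a^2$, and this quantity is at most one. Apply these facts edge by edge to $\|\Pi\beta_\xi\|^2=2\langle\beta_\xi,\nabla u\rangle-\|\nabla u\|^2$. We obtain

$$\|\Pi\beta_\xi\|^2\le\tilde O(G)+\max_{\phi\in\Phi}\sum_{t\text{ shared}}f_{\xi,\phi}(x_t),\qquad f_{\xi,\phi}(x):=\sum_h\kappa(h|x)\big(2\beta_\xi\phi-\phi^2\big)(h,x).$$

We compare this sum with its population version. Let

$$c'(h,x):=Q(x)\pi(B(x)|x)\kappa(h|x),\qquad c^*(h,x):=n_h\mathcal D_h(x),\qquad q':=\sum c'\phi^2.$$

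For $h\in B(x)$ we have $c^*=c'\exp(\theta)$, and otherwise $c'=0$. Lemma 2 therefore gives $H:=\sum(\sqrt{c'}-\sqrt{c^*})^2=\tilde O(G)$. By (5), $q_n(\phi)\le2q'+2H$. By Cauchy–Schwarz,

$$\Big|\sum(c'-c^*)\beta_\xi\phi\Big|\le\sqrt{2H\big(q'+q_n(\phi)\big)}.$$

Also $|f_{\xi,\phi}|\le3$ and $f_{\xi,\phi}^2\le9\sum_h\kappa\phi^2$. With high probability, for all $\xi$ and $\phi$,

$$\begin{aligned}\sum_{t\text{ shared}}f_{\xi,\phi}(x_t)&\le2\sum c'\beta_\xi\phi-\tfrac12q'+\tilde O(G)\\&\le a_\xi(\phi)-\tfrac14q'+\tilde O(G)\\&\le a_\xi(\phi)-q_{\hat n}(\phi)+\tilde O(G).\end{aligned}$$

The first step is (3) with a union bound. The second uses the Cauchy–Schwarz bound and $a_\xi(\phi)=2\sum c^*\beta_\xi\phi$. The third uses $8q_{\hat n}=q_n\le2q'+2H$. Averaging over $\xi$ and applying part 2 of Lemma 1,

$$\sum_g\|\psi_g\|^2=\tilde O\big(\Gamma(\hat n)+G\big)=\tilde O(\Psi). \tag{13}$$

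**The widths.** By (12), (13) and Markov's inequality, at least half of the groups in $U$ satisfy both $W_g=\tilde O(G/|U|)$ and $\|\psi_g\|^2=\tilde O(\Psi/|U|)$. For these groups,

$$w_g^2=\tilde O\Big(\frac{\Psi}{|U|\nu^2}+\frac{G^2}{|U|^2\nu^2}\Big).$$

The lemma follows from the definition of $\Psi$, together with $|U|\le G$ and $|U|\nu\ge mG$. □

### A.7 Combining the rounds

There are at most $1+\log_2G$ rounds. With high probability, each uses $\tilde O(M)$ samples, including its three Poisson samples. Choose $C_0$ so that the total is at most $T$. Each round relies on a fixed finite list of high-probability events, and a union bound shows that all of them hold with probability at least $1-\delta$.

On this event, Lemmas 2–4 supply the hypotheses of Lemma 5 in every round, so all reported intervals cover their means.

Fix $p$ and an allocation $n$ with $|n|=T$. In Lemma 5, use the allocation $(M/T)n$, and note that $T/M=\tilde O(1)$. The groups retired from the set $U$ satisfy

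$$\big\|\{w_g^2\}_{g\text{ retired}}\big\|_p\le|U|^{1/p}\,\tilde O\Big(\frac1{|U|}\sum_{h\in U}V_h(n)+\frac{G^2}{T^2}\Big)\le\tilde O\Big(\|V(n)\|_p+\frac{G^{2+1/p}}{T^2}\Big),$$

where the second step is Hölder's inequality. Summing over the rounds and taking the infimum over $n$ proves Theorem 1. □

## B Proof of Theorem 2

### B.1 A bound for each group

We allow a random stopping time, so that the lemma also applies to Theorem 3.

**Lemma 7.** *Consider an honest policy with finite expected sample size on $\mathcal D$. Let $\bar n_h$ be one plus its expected number of draws from group $h$ on $\mathcal D$. For each $g$, with probability at least $1/2$ under $\mathcal D$,*

$$w_g\ge\frac1{80}\max\Big\{\sqrt{V_g(\bar n)},\ \frac1{\bar n_g}\Big\}.$$

*Proof.* Suppose an instance $\mathcal D'$ satisfies $\sum_h\bar n_h\mathrm{KL}(\mathcal D_h\|\mathcal D'_h)\le0.1$. By the chain rule for adaptive sampling [20, Lemma 1], the divergence between the laws of the two outputs is at most this sum. By Pinsker's inequality, they are within $0.23$ in total variation. Under $\mathcal D$, the interval for $g$ therefore contains both $\mu_g$ and $\mu'_g$ with probability at least $1-0.1-0.1-0.23>1/2$. On that event $w_g\ge|\mu_g-\mu'_g|/2$.

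Write $V:=V_g(\bar n)$. We construct $\mathcal D'$ in two cases.

*Case 1: $\sqrt V\le1/\bar n_g$.* Add mass at an individual $(\{g\},y)$, where $y\in\{0,1\}$ is at distance at least $1/2$ from $\mu_g$. Let the added mass make up a fraction $s:=1/(20\bar n_g)$ of group $g$. The other conditional distributions do not change, and $\mathrm{KL}(\mathcal D_g\|\mathcal D'_g)\le-\log(1-s)\le2s$. The mean moves by at least $1/(40\bar n_g)$.

*Case 2: $\sqrt V>1/\bar n_g$.* By parts 1 and 2 of Lemma 6, there is a function $u$ with

$$|u|\le1/\bar n_g,\qquad\operatorname{Cov}_g(y,u)=V,\qquad\sum_h\bar n_h\operatorname{Var}_h(u)\le V.$$

Let $f:=u/(10\sqrt V)$, so that $|f|\le0.1$, and take $\mathcal D'\propto(1+f)\mathcal D$. Bounding KL by the $\chi^2$-divergence,

$$\mathrm{KL}(\mathcal D_h\|\mathcal D'_h)\le\mathbb E_h\frac{(f-\mathbb E_hf)^2}{(1+f)(1+\mathbb E_hf)}\le\frac{\operatorname{Var}_h(f)}{0.81}.$$

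The weighted sum of these divergences is at most $1/81$. The mean moves by $\operatorname{Cov}_g(y,f)/(1+\mathbb E_gf)\ge\sqrt V/11$. □

### B.2 From groups to norms

Lemma 7 gives $\mathbb Ew_g^2\ge c\max\{V_g(\bar n),\bar n_g^{-2}\}$. Since $|\bar n|\le T+G\le2T$,

$$\mathbb E\|w^2\|_p\ge\|\mathbb Ew^2\|_p\ge c\max\big\{\|V(\bar n)\|_p,\ \|\bar n^{-2}\|_p\big\}\ge c\max\Big\{\frac{\rho_p}{2T},\ \frac{G^{2+1/p}}{4T^2}\Big\}.$$

The first step is Jensen's inequality. The last uses the homogeneity of $V$ and the convexity of $t\mapsto t^{-2p}$, with a limit for $p=\infty$. This proves Theorem 2. □

## C Proof of Theorem 3

**Lower bound.** An $(\varepsilon,\delta)$-correct policy is honest with $w_g=\varepsilon$. We may assume that its expected sample size on $\mathcal D$ is finite. By Lemma 7, every $g$ satisfies $\bar n_g\ge1/(80\varepsilon)\ge2$ and $V_g(\bar n)\le(80\varepsilon)^2$. The expected sample size is therefore

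$$|\bar n|-G\ge\frac{|\bar n|}2\ge\frac12\max\Big\{\frac G{80\varepsilon},\ \frac{\rho_\infty}{(80\varepsilon)^2}\Big\}.$$

**Upper bound.** For $j=1,2,\dots$, run Flow-Halving$(2^j,4^{-j}\delta)$ on fresh samples. Stop after the first run in which all $w_g\le\varepsilon$. The probability that some run reports an invalid interval is less than $\delta$.

Recall that $\rho_\infty\le G$, and apply Theorem 1 with $p=\infty$. There is an index $j^*$ with

$$2^{j^*}\le C\log^C(G/(\varepsilon\delta))\,N(\mathcal D)$$

such that each run $j\ge j^*$ ends the procedure with probability at least $1-4^{-j}$. The policy therefore stops almost surely. Its expected sample size is at most $2^{j^*+1}+\sum_{j>j^*}2^j4^{-(j-1)}=O(2^{j^*})$. □
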